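# Of Cores and Their Stability: Tight Bounds Beyond the Horizon in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-step $\varepsilon$-core of a Markov decision process (MDP) is a set of states that every strategy leaves within $n$ steps with probability less than $\varepsilon$. We determine how large the exit probability of a core with $k$ states can be at a later horizon $N$. For $n\ge 2k$ and $\varepsilon\le 1/4$, the worst case is
$$\varepsilon\cdot\exp\Big(\Theta\big(\tfrac kn+\sqrt{k\min\{k,\ln(1/\varepsilon)\}}\,\ln\tfrac Nn\big)\Big),$$
until this probability reaches $1/2$. For every fixed $N>n\ge k$, the worst growth factor tends to $\binom Nk/\binom nk$ as $\varepsilon\to0$. For $n<k$, no guarantee is possible. The upper bounds need no assumption on the actions or transition probabilities, and the matching examples are Markov chains.

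## 1. Introduction

Markov decision processes are often too large to be built in full. Křetínský and Meggendorfer [KM20] proposed to analyse only a *core*, a set of states that is unlikely to be left under any strategy. Since strongly connected systems have no useful cores for an infinite horizon, they also introduced $n$-step cores, which need only retain the system for $n$ steps.

Much of the appeal of $n$-step cores lies in *extrapolation*: a core built for horizon $n$ is reused for a longer horizon $N$. The resulting error is governed by the *stability* of the core, that is, its exit probability as a function of the horizon. The experiments of [KM20] find some very stable cores. However, the authors point out that the definition itself promises nothing, since a core may be left with certainty in step $n+1$.

We show that this can happen only if the core has more than $n$ states. For smaller cores the size alone yields a guarantee, and we determine how strong it is. Let $W_{k,\varepsilon}(n,N)$ be the supremum of the maximal $N$-step exit probability over all MDPs and all their $n$-step $\varepsilon$-cores with at most $k$ states. Put
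$$\kappa(k,\varepsilon)=\sqrt{k\cdot\min\{k,\ \ln(e/\varepsilon)\}}.$$
Writing $\kappa=\kappa(k,\varepsilon)$, we obtain the following results.

- **An exact bound.** For $N>n\ge k$ we have $W_{k,\varepsilon}(n,N)\le\varepsilon\binom Nk/\binom nk$. The factor is optimal as $\varepsilon\to0$ (Theorem 3.2).
- **The dependence on the precision.** For $N>n\ge2k$ we have $W_{k,\varepsilon}(n,N)\le\varepsilon\, e^{3k/n}(N/n)^{2600\kappa}$ (Theorem 4.4). For a fixed precision, the exponent thus grows only as $\sqrt k$.
- **Matching examples.** If in addition $\varepsilon\le1/4$, both exponents are optimal up to constant factors, until the exit probability reaches $1/2$ (Theorem 5.3).
- **Consequences.** We determine how long a core with $k\le n/9$ states can be reused, and we derive a lower bound on the size of cores (Section 6).

### 1.1. Related Work

The complexity of finding small cores is studied in [KM20] for MDPs and in [ACG+22] for Markov chains. We know of no earlier worst-case analysis of their stability.

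The closest work concerns hitting times of Markov chains. Norris, Peres and Zhai [NPZ17] show that in a chain with $k$ states, a given state is first hit at time $t$ with probability at most $k/t$. For reversible chains and $t\ge4k+4$ they obtain $\sqrt{2k}/t$. See [Chi26] for recent work on random walks on graphs. These bounds are *additive*: the bound $k/t$, for instance, says nothing at precision $\varepsilon$ before time $k/\varepsilon$. Cores require bounds *relative* to a small exit probability. We borrow two things from [NPZ17]. Lemma 3.1 averages over an intermediate time as their Lemma 2.1 does. Our two example chains also appear there, one of them attributed to Kozma and Zeitouni, and we add their analysis at precision $\varepsilon$.

For continuous-time Markov chains, the *steepest increase* property of O'Cinneide and Yao [OC99, Yao02] gives a relative bound; see also [HHHT19]. It states that the density $f$ of an absorption time with $k$ transient states has non-increasing $f(t)/t^{k-1}$. This yields the exponent $k$, and Theorem 3.2 is a discrete, controlled counterpart. The scale $\sqrt k$ is suggested by the variance bound of Aldous and Shepp [AS87]. In reinforcement learning, [LWY21] compares visits of a Markov chain over horizons of constant ratio, at a loss of $\exp(O(k\log k))$, and [ZJD22] proves a stability property of stationary strategies.

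Results on Markov chains do not directly transfer to MDPs. Optimal step-bounded strategies depend on the remaining time [CI12], so the induced chain may have about $kN$ states, for which the bounds above are void.

## 2. Preliminaries

### 2.1. Cores and Stability

An MDP has a finite set of states $S$, an initial state $\hat s$, a finite non-empty set of actions in each state, and transition probabilities $\Delta(s,a,s')$. Strategies may be randomized and depend on the history. We write $X_t$ for the state at time $t$, and $\Pr^{\max}[\Diamond^{\le r}R]$ for the maximal probability of reaching $R$ from $\hat s$ within $r$ steps.

**Definition 2.1** ([KM20]). The *stability* of $C\subseteq S$ is the function $\xi(r)=\Pr^{\max}[\Diamond^{\le r}(S\setminus C)]$. For $0<\varepsilon\le1$, the set $C$ is an *$n$-step $\varepsilon$-core* if $\xi(n)<\varepsilon$.

In Sections 3 and 4 we fix a set $C$ with $|C|\le k$ and merge all other states into one absorbing state $\bot$. Let $v_r(s)$ be the maximal probability of reaching $\bot$ from $s$ within $r$ steps. Then $\xi(r)=v_r(\hat s)$, the values $v_r(s)$ are non-decreasing in $r$, and
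$$v_r(s)=\max_a\sum_{s'}\Delta(s,a,s')\,v_{r-1}(s')\qquad(r\ge1).\tag{1}$$

### 2.2. Martingales

A sequence of real functions $(g_t)$ on the states is *excessive* if
$$g_t(s)\ge\sum_{s'}\Delta(s,a,s')\,g_{t+1}(s')$$
for all $t$, all $s$ and all actions $a$ of $s$. In this case $g_t(X_t)$ is a supermartingale under every strategy. Excessive sequences are closed under shifting the index, averaging, and taking the minimum with a constant. By (1), the sequence $(v_{r-t})_{0\le t\le r}$ is excessive.

Fix a maximizing action in (1) for every pair $(s,r)$. The *optimal run from $(s,r)$* starts in $s$, plays the action of $(X_t,r-t)$ at each time $t<r$, and then continues arbitrarily. Along this run,
$$V_t=v_{r-t}(X_t),\qquad 0\le t\le r,$$
is a martingale. After a stopping time $\sigma\le r$, the next $r-\sigma$ steps are distributed as in the optimal run from $(X_\sigma,r-\sigma)$.

## 3. One More Step

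Our running example is the *pipeline*. This Markov chain has the core $\{0,\dots,k-1\}$ and starts in $0$. In each step it advances by one with probability $p$ and otherwise stays put. It exits on reaching $k$, so
$$\xi(r)=\Pr[\mathrm{Bin}(r,p)\ge k].$$
With $p=1$ and $n+1$ states, we get $\xi(n)=0$ and $\xi(n+1)=1$. Hence $W_{k,\varepsilon}(n,N)=1$ whenever $k>n$ and $N>n$.

This example works because no state is visited twice. To measure the effect of repeated visits, fix a window length $m\ge1$. Let $\chi_t=1$ if $X_t\in\{X_{t+1},\dots,X_{t+m-1}\}$, and $\chi_t=0$ otherwise. Thus $\chi_t$ indicates a *quick return*. On the optimal run from $(s,r)$, define
$$D_t=v_{r-t}(X_t)-v_{r-t-m}(X_t),\qquad F(s,r)=\mathbb E\sum_{t=0}^{r-m}\chi_tD_t .$$
The term $D_t$ is the value that would be lost if $m$ of the remaining steps were taken away. We have $0\le D_t\le V_t$, and $F(s,r)=0$ for $r<m$.

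**Lemma 3.1.** *For every state $s$ and every $n\ge0$,*
$$(n+1)\big(v_{n+m}(s)-v_n(s)\big)\le k\,v_{n+m}(s)+F(s,n+m).$$

*Proof.* Consider the optimal run from $(s,r)$, where $r=n+m$. For $0\le t\le n$, the process $D_t$ is a martingale minus a supermartingale. Thus $\mathbb ED_t\ge D_0$, and the left-hand side is at most $\mathbb E\sum_{t=0}^nD_t$.

The times with $\chi_t=1$ contribute $F(s,r)$, and the times with $X_t=\bot$ contribute nothing. Fix $x\in C$, and let $\tau_x$ be the time of the first visit to $x$. The times with $X_t=x$ and $\chi_t=0$ are at least $m$ apart. Their terms $D_t$ are therefore increments of the monotone function $i\mapsto v_i(x)$ over non-overlapping subintervals of $[0,r-\tau_x]$. They sum to at most $V_{\min\{\tau_x,r\}}$, which has expectation $v_r(s)$ by optional stopping. Summing over $x\in C$ finishes the proof. ∎

For $m=1$ there are no quick returns, and we immediately obtain a sharp result.

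**Theorem 3.2** (Binomial bound). *If $|C|\le k\le n<N$, then*
$$\xi(N)\le\frac{\binom Nk}{\binom nk}\,\xi(n).$$
*Moreover, $W_{k,\varepsilon}(n,N)/\varepsilon\to\binom Nk/\binom nk$ as $\varepsilon\to0$.*

*Proof.* Lemma 3.1 with $m=1$ gives
$$v_r(s)-v_{r-1}(s)\le\frac kr\,v_r(s)\qquad(r\ge1).\tag{2}$$
Hence $\xi(r)\le\frac r{r-k}\,\xi(r-1)$ for $r>k$. The product of these factors over $n<r\le N$ is $\binom Nk/\binom nk$.

In the pipeline, $\xi(r)=(1+o(1))\binom rkp^k$ as $p\to0$. Choosing $p$ with $\xi(n)=\varepsilon-\varepsilon^2$ proves the second claim. ∎

For example, a $100$-step core with six states, such as the smallest `airplane` cores in [KM20], loses a factor of less than $70$ in precision when used for $200$ steps.

For $r\ge2k$ we have $\ln\frac r{r-k}\le\frac{2k}r\le2k\ln\frac r{r-1}$. Consequently,
$$\xi(N)\le(N/n)^{2k}\,\xi(n)\qquad(N\ge n\ge2k).\tag{3}$$

## 4. Beyond the Horizon

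The pipeline grows with an exponent of order $k$ only while its exit probability is exponentially small in $k$. We now show that no MDP can keep up this rate for longer. By Lemma 3.1, it suffices to bound the contribution of quick returns.

### 4.1. Two Independent Runs

Suppose that a run returns to a state whose value has dropped in the meantime. Its value then passes below that of any second run waiting in this state. Such crossings decrease the expected minimum of the two values, which limits their total size. This is a variant of the classical argument behind Doob's upcrossing inequality and Tanaka's formula.

**Lemma 4.1** (Crossings). *Let $g_0\ge g_1\ge\dots\ge g_H$ be an excessive sequence with values in $[0,\beta]$, where $\beta>0$. Put $\ell=\sum_s(g_0(s)-g_H(s))$. For every strategy and every starting state,*
$$\mathbb E\sum_{t=0}^{H-m}\chi_t\big(g_t(X_t)-g_{t+m}(X_t)\big)\le5m\sqrt{\beta\ell}.$$

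*Proof.* By scaling, assume $\beta=1$. Set $g_t=1$ for $t<0$ and $g_t=0$ for $t>H$. The extended sequence is still non-increasing and excessive.

*Blocks.* Let $I_b=\{bm,\dots,bm+m-1\}$, where $b\ge0$ and $bm\le H-m$. Define
$$a(s,b)=\max_{t\in I_b,\ t\le H-m}\big(g_t(s)-g_{t+m}(s)\big),\qquad f(s,b)=\mathbb E\,\big|\{t\in I_b:X_t=s,\ \chi_t=1\}\big|.$$
Intervals $[t,t+m]$ that start in distinct blocks of the same parity are disjoint, so $\sum_{s,b}a(s,b)\le2\ell$. The expectation in the lemma is at most $\sum_{s,b}f(s,b)a(s,b)$. By the Cauchy–Schwarz inequality, it suffices to prove
$$\sum_{s,b}f(s,b)^2\,a(s,b)\le12m^2.\tag{4}$$

*Smoothing.* The moving average $y_u=\frac1{4m}\sum_{i=-2m}^{2m-1}g_{u+i}$ is excessive and takes values in $[0,1]$. For $bm\le u<(b+2)m$, monotonicity gives
$$y_u(s)-y_{u+1}(s)=\frac{g_{u-2m}(s)-g_{u+2m}(s)}{4m}\ge\frac{a(s,b)}{4m}.\tag{5}$$

*The total size of crossings.* Let $X'$ be an independent copy of the run, and fix an integer lag $j$. For $u\ge\max\{0,-j\}$, put
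$$Y_u=y_u(X_u),\qquad Y'_u=y_u(X'_{u+j}),\qquad G^j_u=\mathbf 1[Y_u\ge Y'_u]\cdot(Y'_u-Y_{u+1})^+ .$$
The processes $Y$ and $Y'$ are independent supermartingales.

If $Y_u\ge Y'_u$, then $\min\{Y_{u+1},Y'_u\}=\min\{Y_u,Y'_u\}-G^j_u$. If $Y_u<Y'_u$, then $G^j_u=0$, and given the two histories, the expectation of $\min\{Y_{u+1},Y'_u\}$ is at most $Y_u=\min\{Y_u,Y'_u\}$. Applying Jensen's inequality to the step of $Y'$, we obtain
$$\mathbb E\min\{Y_{u+1},Y'_{u+1}\}\le\mathbb E\min\{Y_{u+1},Y'_u\}\le\mathbb E\min\{Y_u,Y'_u\}-\mathbb E\,G^j_u .$$
Summing over $u$ yields
$$\sum_u\mathbb E\,G^j_u\le1\qquad\text{for every }j.\tag{6}$$

*Quick returns cause crossings.* Take $t,t'\in I_b$ with $X_t=X'_{t'}=s$ and $\chi_t=1$. Let $t_+<t+m$ be the time of the next visit of $X$ to $s$. Let $u+1$ be the first time in $(t,t_+]$ with $y_{u+1}(X_{u+1})\le y_{u+1}(s)$. This time exists, since equality holds at $t_+$. We also have $y_u(X_u)\ge y_u(s)$, either by minimality or because $u=t$.

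Set $j=t'-u$. Then $bm\le u<(b+2)m$ and $-2m<j<m$. For this lag we have $Y'_u=y_u(s)$, so (5) gives $G^j_u\ge a(s,b)/(4m)$.

On each outcome, distinct pairs $(t,t')$ yield distinct pairs $(j,u)$. Indeed, $t'=u+j$ and $s=X'_{t'}$, and $t$ is the last visit of $X$ to $s$ at or before time $u$. By independence, the expected number of pairs $(t,t')$ belonging to $(s,b)$ is at least $f(s,b)^2$. Summing (6) over the fewer than $3m$ lags gives
$$\sum_{s,b}f(s,b)^2\,\frac{a(s,b)}{4m}\le3m,$$
which is (4). ∎

### 4.2. From Additive to Relative Bounds

Applied directly to the value functions, Lemma 4.1 gives $F(s,r)\le5m\sqrt k$. This is too weak for cores, because it does not shrink with the exit probability.

We instead cut the run into phases during which its value at most doubles, and we apply the lemma at the scale of each phase. Two potentials pay for the phases. For $z\in[0,1]$, let
$$h(z)=z\ln(e/z),\qquad\Phi_r(z)=\sum_{x\in C}\min\{v_r(x),\,8z\},$$
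with $h(0)=0$. Both are concave in $z$, and $\Phi_r$ is non-decreasing in $r$. Hence $h(V_t)$ and $\Phi_{r-t}(V_t)$ are supermartingales along the optimal run. We also have $h(z)\ge z$ and $\Phi_r(z)\le8kz$.

Intuitively, $h$ limits the number of phases to about $L=\ln(e/V_0)$, and $\Phi$ forces the phases to share the $k$ states. The total cost is then of order $mV_0\cdot L\sqrt{k/L}$.

**Lemma 4.2** (Phases). *Let $0<\lambda\le1$. For every state $s$ and every $r\ge0$, writing $v=v_r(s)$,*
$$F(s,r)\le m\Big(10\lambda\,\Phi_r(v)+\frac{132}\lambda\,h(v)\Big).$$

*Proof.* We use induction on $r$. If $r<m$ or $v=0$, then $F(s,r)=0$. Otherwise, consider the optimal run from $(s,r)$. Let $\tau$ be the first time $t\le r$ with $V_t>2v$, and let $\tau=\infty$ if there is none. Let $H$ be the largest number in $\{0,\dots,r\}$ with
$$\mathbb E[V_\tau;\ \tau\le H]\le v/2 .$$
It exists because $\tau\ge1$. Note that $H$ is deterministic. Optional stopping gives
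$$\mathbb E[V_H;\ \tau>H]\ge v/2.\tag{7}$$
The first phase ends at the stopping time $\sigma=\min\{\tau,H+1,r\}\ge1$. For $0\le t\le H$, put $g_t=\min\{v_{r-t},2v\}$, and let $\ell=\sum_{x\in C}(g_0(x)-g_H(x))$. The state $\bot$ would add nothing to this sum.

*Cost of the phase.* If $t<\sigma$, then $t\le H$ and $V_t\le2v$. If also $t\le H-m$, then $D_t=g_t(X_t)-g_{t+m}(X_t)$, so Lemma 4.1 with $\beta=2v$ covers these times. At most $m$ other values of $t$ remain, and each contributes at most $\mathbb EV_t=v$. Therefore
$$F(s,r)\le m\big(5\sqrt{2v\ell}+v\big)+\mathbb E\big[F(X_\sigma,r-\sigma);\ \sigma<r\big].\tag{8}$$

*Decrease of $\Phi$.* Let $B$ be the event that $\tau>H$ and $V_H\ge v/4$. By (7), we have $v/2\le v/4+2v\Pr[B]$, so $\Pr[B]\ge1/8$. Put $\sigma'=\min\{\tau,H\}\le\sigma$. The difference $\Phi_r(V_{\sigma'})-\Phi_{r-\sigma'}(V_{\sigma'})$ is always non-negative. On $B$ it is at least $\ell$, because there $\sigma'=H$ and $8V_H\ge2v$. Optional stopping and Jensen's inequality give
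$$\mathbb E\,\Phi_{r-\sigma}(V_\sigma)\le\mathbb E\,\Phi_{r-\sigma'}(V_{\sigma'})\le\mathbb E\,\Phi_r(V_{\sigma'})-\frac\ell8\le\Phi_r(v)-\frac\ell8.\tag{9}$$

*Decrease of $h$.* We claim that
$$\mathbb E[h(V_\sigma);\ \sigma<r]\le h(v)-\frac v{12}.\tag{10}$$
Suppose first that $H=r$. On the event $\tau>r$ we have $\sigma=r$. By (7) and $h(z)\ge z$, this event contributes at least $v/2$ to $\mathbb Eh(V_\sigma)\le h(v)$, which proves (10).

Now suppose that $H<r$. Then $\sigma=\min\{\tau,H+1\}$. Put $Z=V_\sigma/v$, so that $\mathbb EZ=1$. By the maximality of $H$, we have $\mathbb E[Z;\ Z>2]>1/2$. The function $z\ln z-z+1$ is non-negative, and it is at least $z/6$ for $z\ge2$. Thus
$$h(v)-\mathbb Eh(V_\sigma)=v\,\mathbb E[Z\ln Z-Z+1]\ge v/12,$$
which again proves (10).

*Induction step.* Apply the induction hypothesis to the last term of (8), and use (9) and (10). It remains to check that
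$$5\sqrt{2v\ell}+v\le\frac54\lambda\ell+\frac{11v}\lambda .$$
This follows from $5\sqrt{2v\ell}\le\frac54\lambda\ell+10v/\lambda$ and $\lambda\le1$. ∎

**Theorem 4.3** (Window bound). *Let $|C|\le k$, $n\ge0$ and $m\ge1$, and suppose that $v=\xi(n+m)>0$. Then*
$$\frac{\xi(n+m)-\xi(n)}{\xi(n+m)}\le\frac{k+212\,m\,\kappa(k,v)}{n+1}.$$

*Proof.* Let $L=\ln(e/v)$. If $L\le k$, apply Lemma 4.2 with $\lambda=\sqrt{L/k}$. This gives
$$F(\hat s,n+m)\le mv\,(80\lambda k+132L/\lambda)=212\,mv\sqrt{kL},$$
and Lemma 3.1 yields the claim. If $L>k$, then $\kappa(k,v)=k$, and summing (2) over $n<r\le n+m$ bounds the left-hand side by $mk/(n+1)$. ∎

### 4.3. Arbitrary Horizons

We reach an arbitrary horizon by concatenating windows.

**Theorem 4.4** (Stability). *Let $C$ be an $n$-step $\varepsilon$-core with at most $k$ states, where $n\ge2k$. Put $\kappa=\kappa(k,\varepsilon)$. For every $N>n$,*
$$\xi(N)\le\varepsilon\cdot e^{3k/n}\cdot(N/n)^{2600\kappa}.$$

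*Proof.* Let $m_0=\lfloor k/(424\kappa)\rfloor$. If $m_0=0$, then $2k<848\kappa$, and (3) suffices. Otherwise $k\le848\kappa m_0$.

Put $\bar\xi(r)=\max\{\xi(r),\varepsilon\}$, so that $\bar\xi(n)=\varepsilon$. We claim that for $r\ge n$ and $1\le m\le m_0$,
$$\ln\frac{\bar\xi(r+m)}{\bar\xi(r)}\le\frac{3k}r.\tag{11}$$
This is trivial if $\xi(r+m)\le\varepsilon$. Otherwise $\kappa(k,\xi(r+m))\le\kappa$, and Theorem 4.3 gives $\bar\xi(r)/\bar\xi(r+m)\ge1-3k/(2r)$. Since $3k/(2r)\le3/4$ and $-\ln(1-z)\le2z$ on $[0,3/4]$, the claim follows.

Cut $[n,N]$ into intervals of length $m_0$ and at most one shorter interval. By (11), the shorter one contributes at most $3k/n$ to $\ln(\bar\xi(N)/\varepsilon)$. For a full interval $[r,r+m_0]$ we have $m_0/r\le1/848$, so it contributes at most
$$\frac{3k}r\le2544\,\kappa\,\frac{m_0}r\le2600\,\kappa\ln\frac{r+m_0}r .$$
Adding the contributions proves the theorem. ∎

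## 5. The Least Stable Cores

Both factors in Theorem 4.4 are needed. The first comes from periodicity and the second from the pipeline. In each example we choose a parameter $p$ with $\xi(n)=\varepsilon$. A slightly smaller $p$ gives a core, so by continuity the examples bound $W_{k,\varepsilon}(n,N)$ from below.

**Proposition 5.1** (Cycle). *If $N>n\ge k$ and $\varepsilon\le1/4$, then $W_{k,\varepsilon}(n,N)\ge\varepsilon\,e^{k/(2n)}$.*

*Proof.* Take a cycle on $\{0,\dots,k-1\}$ that starts in $0$ and advances in every step. From state $n\bmod k$, it exits with probability $p$ instead of advancing. There are $j=\lfloor n/k\rfloor$ opportunities to exit in the first $n$ steps, and another one in step $n+1$. Choose $p$ with $1-(1-p)^j=\varepsilon$. Then $p\ge\varepsilon/j\ge\varepsilon k/n$, and
$$\xi(N)\ge\varepsilon+(1-\varepsilon)p\ge\varepsilon\Big(1+\frac{3k}{4n}\Big)\ge\varepsilon\,e^{k/(2n)}.\qquad∎$$

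**Proposition 5.2** (Pipeline). *If $N>n\ge2k$ and $\varepsilon\le1/4$, then with $\kappa=\kappa(k,\varepsilon)$,*
$$W_{k,\varepsilon}(n,N)\ge\min\big\{\tfrac12,\ \varepsilon\,(N/n)^{\kappa/30}\big\}.$$

*Proof.* Choose $p\in(0,1)$ so that the pipeline has $\xi(n)=\varepsilon$. We may assume $\xi(N)<1/2$. Put $x_r=\ln(e/\xi(r))$ and $L=x_n$. We first bound the growth in a single step $r$ with $n<r\le N$.

Let $b_i=\Pr[\mathrm{Bin}(r,p)=i]$ and $\eta=b_k/\xi(r)$. The pipeline exits exactly in step $r$ with probability $\frac krb_k$. Hence
$$x_{r-1}-x_r\ge1-\frac{\xi(r-1)}{\xi(r)}=\frac{k\eta}r.\tag{12}$$

If the mean of a binomial distribution is an integer, it is also a median [KB80]. With $p_*=k/r$, we thus have $\Pr[\mathrm{Bin}(r,p_*)\ge k]\ge1/2$. It follows that $p<p_*$, so
$$\theta=\frac{(r-k)p}{k(1-p)}\in(0,1).$$
For $k+i<r$ we have $b_{k+i+1}/b_{k+i}\le\theta k/(k+i+1)$. Bounding all these ratios by $\theta$ gives $\eta\ge1-\theta$. Alternatively, let $d=\lceil\sqrt k\,\rceil$ and bound the ratios by $1$ for $i<d-1$ and by $k/(k+d)$ afterwards. This gives $1/\eta\le d+k/d\le3\sqrt k$. Together,
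$$\eta\ge\max\Big\{1-\theta,\ \frac1{3\sqrt k}\Big\}.\tag{13}$$

Next we relate $\theta$ to $\xi(r)$. Apply the Cauchy–Schwarz inequality to the likelihood ratio of $r$ independent trials with parameters $p_*$ and $p$. This yields
$$\frac14\le\xi(r)\Big(1+\frac{(p_*-p)^2}{p(1-p)}\Big)^r\le\xi(r)\exp\Big(\frac{(k-rp)^2}{rp(1-p)}\Big)\le\xi(r)\exp\Big(\frac{k(1-\theta)^2}\theta\Big).$$
The last step uses $k-rp=k(1-p)(1-\theta)$ and $\theta\le rp/(k(1-p))$.

If $\theta\ge1/2$, this and (13) give $x_r\le1+\ln4+2k(1-\theta)^2\le25k\eta^2$. If $\theta<1/2$, then $\eta>1/2$. In both cases, since $x_r\le L$,
$$k\eta\ge\tfrac15\sqrt{k\min\{k,x_r\}}\ge\tfrac\kappa5\sqrt{x_r/L}.$$

By (2) and $r\ge2k$, we have $x_{r-1}\le x_r+\ln2\le4x_r$. Dividing (12) by $\sqrt{x_{r-1}}+\sqrt{x_r}\le3\sqrt{x_r}$ therefore gives
$$\sqrt{x_{r-1}}-\sqrt{x_r}\ge\frac\kappa{15\,r\sqrt L}.$$
Summing over $r$, we conclude that
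$$\ln\frac{\xi(N)}\varepsilon=L-x_N\ge\sqrt L\,\big(\sqrt L-\sqrt{x_N}\big)\ge\frac\kappa{15}\sum_{r=n+1}^N\frac1r\ge\frac\kappa{30}\ln\frac Nn.\qquad∎$$

We can now state the full answer.

**Theorem 5.3** (Worst-case stability). *Let $N>n\ge2k$ and $0<\varepsilon\le1/4$. Put $\Lambda=k/n+\kappa(k,\varepsilon)\ln(N/n)$. Then*
$$\min\big\{\tfrac12,\ \varepsilon\,e^{\Lambda/32}\big\}\ \le\ W_{k,\varepsilon}(n,N)\ \le\ \varepsilon\,e^{2600\Lambda}.$$
*The lower bound holds already for Markov chains.*

*Proof.* The upper bound follows from Theorem 4.4. At least one of $k/(2n)$ and $\frac\kappa{30}\ln(N/n)$ is at least $\Lambda/32$, so the lower bound follows from Propositions 5.1 and 5.2. ∎

## 6. Consequences for Partial Exploration

We first ask how long a core can be reused before its precision deteriorates by a factor of two. In the worst case, the answer is of order $n/\kappa$ additional steps.

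**Corollary 6.1** (Reuse). *Let $n\ge9k$ and $\varepsilon<1/4$, and put $\kappa=\kappa(k,\varepsilon)$. Every $n$-step $\varepsilon$-core with at most $k$ states is an $N$-step $2\varepsilon$-core for all $N\le n+n/(7800\kappa)$. For every $N>2^{30/\kappa}n$, some such core is not an $N$-step $2\varepsilon$-core.*

*Proof.* In the first case, Theorem 4.4 gives $\xi(N)\le e^{2/3}\varepsilon<2\varepsilon$. In the second, Proposition 5.2 gives $W_{k,\varepsilon}(n,N)>2\varepsilon$. ∎

Theorem 4.4 also limits the state-space savings of any method for finding cores. If some event becomes much more likely shortly *after* the horizon, then every core for that horizon is large.

**Corollary 6.2** (Size of cores). *Let $R\subseteq S$ and $P(r)=\Pr^{\max}[\Diamond^{\le r}R]$. Suppose that $\varepsilon\le1/8$, $P(n)\le\varepsilon$ and $P(N)\ge6\varepsilon$, where $N>n\ge1$. Put*
$$\gamma=\frac{\ln\big(P(N)/(2\varepsilon)\big)}{5200\,\ln(N/n)}.$$
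*Then the size of every $n$-step $\varepsilon$-core is at least*
$$\min\Big\{\frac n6,\ \max\Big\{\gamma,\ \frac{\gamma^2}{\ln(e/(2\varepsilon))}\Big\}\Big\}.$$

*Proof.* Let $C$ be such a core, with $k\le n/6$ states. By a union bound, $C\setminus R$ is an $n$-step $2\varepsilon$-core. Its exit probability at horizon $N$ is at least $P(N)$. With $\kappa=\kappa(k,2\varepsilon)$, Theorem 4.4 gives
$$\ln\frac{P(N)}{2\varepsilon}\le\frac12+2600\,\kappa\ln\frac Nn .$$
The left-hand side exceeds $1$, so $\kappa\ge\gamma$. Now use $\kappa\le k$ and $\kappa^2\le k\ln(e/(2\varepsilon))$. ∎

Finally, in continuous time the condition relating size and horizon disappears.

**Corollary 6.3** (Continuous time). *Suppose that a finite continuous-time Markov chain leaves a set of $k$ states by time $T>0$ with probability less than $\varepsilon\le1$. Then it leaves this set by time $T'>T$ with probability at most $\varepsilon\,(T'/T)^{2600\kappa(k,\varepsilon)}$.*

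*Proof.* Make the other states absorbing, and let $Q$ be the resulting generator. For large $\mu$, the matrix $I+Q/\mu$ is stochastic, and $(I+Q/\mu)^{\lfloor\mu t\rfloor}\to e^{tQ}$ as $\mu\to\infty$. Apply Theorem 4.4 with $n=\lfloor\mu T\rfloor$ and $N=\lfloor\mu T'\rfloor$, and let $\mu\to\infty$. ∎

## 7. Conclusion

A finite-horizon core carries a guarantee beyond its horizon as soon as the horizon is at least its size. From twice its size onwards, the worst-case exponent of growth is of order $\sqrt{k\min\{k,\ln(1/\varepsilon)\}}$. Non-determinism changes this exponent by at most a constant factor.

Our constants are not optimized, and for small cores Theorem 3.2 gives better numerical values than Theorem 4.4. It remains open whether the pipeline attains the optimal constant in the exponent. Moreover, the step-bounded cores reported for the larger case studies of [KM20] have more states than steps. Size and horizon alone give no guarantee in that range, so explaining their observed stability requires further structure of the models.

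## References

- [ACG+22] A. Ahmadi, K. Chatterjee, A. K. Goharshady, T. Meggendorfer, R. Safavi, Đ. Žikelić. Algorithms and hardness results for computing cores of Markov chains. *FSTTCS*, 2022.
- [AS87] D. Aldous, L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models* 3, 1987.
- [Chi26] R. Chiclana. Nonconcentration of hitting times for random walks on graphs. arXiv:2605.17513, 2026.
- [CI12] K. Chatterjee, R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617, 2012.
- [HHHT19] Q.-M. He, G. Horváth, I. Horváth, M. Telek. Moment bounds of PH distributions with infinite or finite support based on the steepest increase property. *Advances in Applied Probability* 51, 2019.
- [KB80] R. Kaas, J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 1980.
- [KM20] J. Křetínský, T. Meggendorfer. Of cores: A partial-exploration framework for Markov decision processes. *Logical Methods in Computer Science* 16(4), 2020. arXiv:1906.06931.
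- [LWY21] Y. Li, R. Wang, L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021. arXiv:2111.00633.
- [NPZ17] J. Norris, Y. Peres, A. Zhai. Surprise probabilities in Markov chains. *Combinatorics, Probability and Computing* 26, 2017. arXiv:1408.0822.
- [OC99] C. A. O'Cinneide. Phase-type distributions: open problems and a few properties. *Stochastic Models* 15, 1999.
- [Yao02] R. Yao. A proof of the steepest increase conjecture of a phase-type density. *Stochastic Models* 18, 2002.
- [ZJD22] Z. Zhang, X. Ji, S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *COLT*, 2022.
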